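# Ordering Nonlinear Units: The Minimal Integrated-Squared-Error of Shallow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear principal component analysis, minimizing the integrated-squared-error (ISE) orders the components at no cost: every prefix is optimal. We study the cost of ordering when the components are nonlinear units of a shallow network and all prefixes share their weights. Suppose the normalized units form a compact $d$-parameter family of Hölder smoothness $\gamma>d/2$. We show that, for every target and all nonincreasing ISE coefficients, the minimal ISE (including the error of the empty network) is within constant factors of a weighted sum of squared optimal values of convex problems. The $i$th problem is an $\ell_1$-penalized fit with penalty $1/i$. Next, for any $\gamma>0$, targets of bounded variation norm, and units added $q$ at a time, we construct one network whose $i$th prefix has error $O(i^{-\beta})$ for every $i$, where $\beta=\min\{1/2+\gamma/d,\ 1+(q-1)/d\}$. This exponent is sharp for ReLU$^k$ units on the sphere $S^d$, so ordering preserves their optimal rate exactly when $d+2q\ge 2k+3$. For exponential units with bounded parameters, added one at a time, ordering can turn a polynomial rate into a logarithmic one. The results concern optimal errors, not training algorithms.

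*Key words:* Approximation rates, Greedy expansions, Integrated-squared-error, Nested dropout, Shallow networks, Vector balancing

## 1 Introduction

Principal component analysis (PCA) lists its components in an order that is optimal at every length. Ahn, Oh and Choi [1] made this property a learning criterion. Their *integrated-squared-error* (ISE) is a weighted sum of the squared errors of all prefixes of a model. The prefixes are fully tied: a component enters every longer prefix with unchanged weights. Related objectives are now used to train nonlinear networks that can be cut to several widths [17, 19]. However, the optimality guarantees we know for these objectives concern linear models [1, 4, 20].

In this paper we ask what replaces the theorem of [1] when the components are nonlinear hidden units. The tie is what makes the question difficult. An optimal network of width $2i$ need not contain a good network of width $i$. A growing network must therefore undo earlier choices, and it must stay accurate while doing so.

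Our main theorem treats sufficiently smooth compact families of units. It determines the minimal ISE up to constant factors, for each individual target, and shows that ordering acts like a penalty on the output weights whose strength is the reciprocal of the width.

We also treat rougher units, and networks that grow by $q$ units at a time. For ReLU$^k$ networks on the sphere, we determine exactly when the optimal rate of separately designed networks [2, 18] can be attained by all prefixes of a single network. For the usual ReLU, this is possible one unit at a time when $d\ge3$. When $d\le2$, groups of two are necessary and sufficient.

Sec. 2 reviews the linear case and unordered approximation. Sec. 3 states the main theorem. Sec. 4 constructs ordered networks with any group size and relates them to greedy algorithms. Sec. 5 proves matching lower bounds on the sphere. Sec. 6 gives an example with a large cost of ordering, and Sec. 7 concludes.

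## 2 Linear ISE and Unordered Approximation

For a data matrix $X$ and rank-one matrices $t_1,\dots,t_n$, the criterion of [1] is
$$\sum_{i=1}^n c_i\,\|X-t_1-\dots-t_i\|^2,\qquad c_i>0.$$
The singular value decomposition minimizes all $n$ terms at once, so the solution does not depend on the $c_i$.

We replace the matrix space by a real Hilbert space $H$, the data by a target $f\in H$, and the rank-one matrices by multiples of the elements of a *dictionary* $\mathcal D\subset H$. These elements are called *units*. A *network* is a finite sum $\sum_j a_jg_j$ with $g_j\in\mathcal D$ and real *output weights* $a_j$.

**Definition 1 (Smooth Dictionary)** *Let $d\ge1$, $\gamma>0$ and $r=\lceil\gamma\rceil-1$. A dictionary is $(d,\gamma)$-smooth if it is the union of the images of finitely many $C^r$ maps $g:[0,1]^d\to H$ whose derivatives of order $r$ are Hölder continuous with exponent $\gamma-r$.*

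Let $B(\mathcal D)$ be the closure in $H$ of the networks with $\sum|a_j|\le1$. It is the unit ball of the *variation norm*. Maurey's sampling argument approximates every $f\in B(\mathcal D)$ by $n$ units with error $O(n^{-1/2})$ [5]. For $(d,\gamma)$-smooth dictionaries, Siegel and Xu [18] improved this to $O(n^{-\beta_0})$, where
$$\beta_0=\frac12+\frac\gamma d. \tag{1}$$
Targets outside $B(\mathcal D)$ are handled, as in [6], through the functional
$$K(f,\tau)=\inf\Big\{\Big\|f-\sum_j a_jg_j\Big\|+\tau\sum_j|a_j|\Big\}. \tag{2}$$
The infimum is over networks of all widths, so (2) is a convex problem. The function $K(f,\cdot)$ is nondecreasing, and $K(f,s\tau)\le sK(f,\tau)$ for $s\ge1$. If the units have norm one, then $K(f,1)=\|f\|$.

In all these results the output weights change when the width changes.

Below, $C$ and $c$ are positive constants that may vary from line to line but never depend on a width. We write $\asymp$ for inequalities in both directions with such constants.

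## 3 Integrated-Squared-Error of Ordered Networks

**Definition 2 (Ordered Network)** *An ordered network with group size $q$ is a sequence of groups $t_1,t_2,\dots$, each a linear combination of at most $q$ units. Zero groups are allowed. Its errors and the minimal ISE are*
$$\mathcal J_i=\|f-t_1-\dots-t_i\|^2,\qquad \mathcal E_n(f)=\inf_{t_1,\dots,t_n}\sum_{i=1}^n c_i\mathcal J_i. \tag{3}$$

We write $\varepsilon_i=\sqrt{\mathcal J_i}$ and $\varepsilon_0=\|f\|$. No bound is imposed on the output weights.

**Theorem 1 (Main Theorem)** *Let $\mathcal D$ be a $(d,\gamma)$-smooth dictionary of unit vectors with $\gamma>d/2$, and let $q=1$.*

*(a) For every $f\in H$ there is a random infinite ordered network such that*
$$\mathbb E\,\mathcal J_i\le C\,K(f,1/i)^2\qquad\text{for all } i\ge1. \tag{4}$$

*(b) Suppose $c_i>0$ and $c_i/i^\alpha$ is nonincreasing for some $0\le\alpha<1$. Then, for every $f\in H$ and every $n$,*
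$$c_1\|f\|^2+\mathcal E_n(f)\;\asymp\;\sum_{i=1}^n c_i\,K(f,1/i)^2. \tag{5}$$

*The constants depend only on $\mathcal D$ and $\alpha$.*

The proof is in the Appendix.

**Remarks**

- The random network in (a) does not depend on $n$ or on the $c_i$. In expectation it attains (5) for all admissible coefficients, including uniform and geometrically decreasing ones. In this sense the independence from the $c_i$ found in [1] survives.
- The benchmark changes. In PCA the $i$th prefix matches the best model with $i$ components. In (5) it is matched with the best penalized fit, which can be far worse (Sec. 6).
- Take $c_i=i^{2b-1}$ with $0<b<1$. Then $\mathcal E_n(f)$ stays bounded if and only if $\int_0^1\tau^{-2b-1}K(f,\tau)^2\,d\tau<\infty$. Thus the approximation classes defined by the ISE are exactly the real interpolation spaces, with parameters $(b,2)$, between $H$ and the variation space. The bounds of [6] for unordered networks go in one direction only.
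- The lower bound in (5) holds for every dictionary of unit vectors. The upper bound can fail when $\gamma<d/2$ (Sec. 5).

## 4 Ordered Networks with Any Group Size

This section drops the condition $\gamma>d/2$ and allows groups. Put
$$\beta=\min\Big\{\beta_0,\ 1+\frac{q-1}{d}\Big\}. \tag{6}$$

**Theorem 2** *Let $\mathcal D$ be $(d,\gamma)$-smooth. Its units need not be normalized.*

*(a) For every $q\ge1$ and $f\in B(\mathcal D)$, there is an infinite ordered network with group size $q$ such that, for all $i\ge1$,*
$$\varepsilon_i\le C\,i^{-\beta},\qquad \min_{1\le j\le i}\varepsilon_j\le C\,i^{-\beta_0}. \tag{7}$$

*(b) If $\gamma<d/2$, then for every $f\in H$ there is a random infinite ordered network with $q=1$ and $\mathbb E\,\mathcal J_i\le C\,K(f,i^{-\beta_0})^2$ for all $i\ge1$.*

*The constants depend only on $\mathcal D$, $\gamma$ and $q$.*

We prove (a) here and (b) in the Appendix.

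### 4.1 Construction Outline

We first build accurate networks $F_0,F_1,\dots$ of geometrically increasing width. This step combines interpolation in the parameter with sampling, following the idea of [18]. We then write $F_{\ell+1}-F_\ell$ as a sum of small interpolation remainders and order them so that their partial sums remain small. Finally, we insert each remainder through a bounded number of groups of $q$ units. The last step produces the second exponent in (6).

### 4.2 Derivation

Let $\Theta$ be the disjoint union of the parameter cubes. By weak-$*$ compactness, $f=\int_\Theta g\,d\mu$ for a signed measure $\mu$ of total variation at most one.

Fix an integer $M\ge\max\{\gamma,q\}$. At level $\ell\ge0$, put $h=2^{-\ell}$ and $N=h^{-d}$, and partition $\Theta$ into dyadic cells of side $h$. On each cell, let $\Pi_hg$ be the tensor-product polynomial interpolant of $g$ at $M$ equally spaced interior nodes per axis. Put $R_h=g-\Pi_hg$. The Lagrange basis functions are bounded on their cell independently of $h$, so Taylor's theorem gives
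$$\|R_h(\theta)\|\le Ch^\gamma. \tag{8}$$

**Lemma 1** *Each $R_h(\theta)$ is a sum of at most $C$ groups, each with at most $q$ units and norm at most $Ch^{\min\{q-1,\gamma\}}$.*

*Proof.* Work in the cell containing $\theta$. Let $\Pi^{(j)}$ be interpolation in the $j$th coordinate at the $M$ nodes. Let $\Lambda^{(j)}$ be interpolation at the first $q-1$ of them, with $\Lambda^{(j)}=0$ if $q=1$. Since $\Pi^{(j)}\Lambda^{(j)}=\Lambda^{(j)}$, telescoping gives
$$I-\Pi_h=\sum_{j=1}^d\Pi^{(1)}\cdots\Pi^{(j-1)}\,(I-\Pi^{(j)})\,(I-\Lambda^{(j)}).$$
Hence $R_h(\theta)$ is a combination, with at most $C$ bounded coefficients, of vectors $[(I-\Lambda^{(j)})g](y)$ with $y$ in the cell. Each such vector involves at most $q$ units. The operator $I-\Lambda^{(j)}$ is uniformly bounded in the supremum norm and annihilates polynomials of degree less than $q-1$. Taylor's theorem gives the norm bound. ∎

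*Proof of Theorem 2(a).* We have $f-\int\Pi_hg\,d\mu=\int R_h\,d\mu$. Estimate the last integral from $N$ independent signed samples. By (8), the mean squared error is at most $Ch^{2\gamma}/N$. So there are points $\theta_j$ and numbers $|a_j|\le1/N$ such that
$$F_\ell=\int\Pi_hg\,d\mu+\sum_{j=1}^Na_jR_h(\theta_j)\quad\text{satisfies}\quad\|f-F_\ell\|\le CN^{-\beta_0}. \tag{9}$$
This network has at most $CN$ units, and its absolute output weights sum to at most $C$.

The operator $\Pi_{h/2}$ reproduces $\Pi_hg$, so $(\Pi_{h/2}-\Pi_h)g=\Pi_{h/2}R_h$. Integration gives
$$\int(\Pi_{h/2}-\Pi_h)g\,d\mu=\sum_y b_yR_h(y),$$
where $y$ runs over at most $CN$ nodes and $\sum|b_y|\le C$. Split each term into $\lceil N|b_y|\rceil$ equal pieces. Together with the sampled terms of (9), this gives
$$F_{\ell+1}-F_\ell=v_1+\dots+v_m,\qquad m\le CN.$$
Each $v_j$ is a value of $R_h$ or $R_{h/2}$ times a number of modulus at most $1/N$. In particular, $\|v_j\|\le b:=Ch^\gamma/N$.

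Let $z_j$ be $v_j$ minus the mean of $v_1,\dots,v_m$. We order these vectors one at a time. If those already chosen sum to $S$, the others sum to $-S$, so one of them has $\langle S,z_j\rangle\le0$. Choose it next. Each choice raises $\|S\|^2$ by at most $4b^2$.

When the $v_j$ are added to $F_\ell$ in this order, the running sum therefore stays within $2b\sqrt m\le CN^{-\beta_0}$ of the segment $[F_\ell,F_{\ell+1}]$. By (9), it stays within $CN^{-\beta_0}$ of $f$.

Now replace each $v_j$ by the groups from Lemma 1. At every intermediate position the error is at most
$$CN^{-\beta_0}+Ch^{\min\{q-1,\gamma\}}/N\le CN^{-\beta}.$$
List the units of $F_0$ first, followed by the transitions for $\ell=0,1,\dots$. Transition $\ell$ ends at an index at most $CN$, which proves the first bound in (7). The second follows by taking the last $F_\ell$ completed by index $i$, and enlarging $C$ for small $i$. ∎

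### 4.3 Link with Greedy Algorithms

Matching pursuit, and boosting without refitting, produce ordered networks with $q=1$. Over general dictionaries, the worst-case exponent of matching pursuit on $B(\mathcal D)$ is about $0.182$ [11], and Livshits's recursive greedy expansion reaches $1/2$ on the power scale [13]. The orthogonal and relaxed greedy algorithms of [6] change earlier weights, so they do not produce ordered networks.

Theorem 2 shows that frozen weights are compatible with the exponent $\min\{\beta_0,1\}>1/2$. Conversely, the lower bounds in Theorems 1 and 3 apply to every method that freezes its earlier weights, however it selects units and step sizes. The barrier at exponent one has an analogue in equal-weight extensible quadrature [16].

## 5 Sharp Orders on the Sphere

Let $H=L^2(S^d)$, $d\ge1$, and take the units $g_\theta(x)=\rho(\theta\cdot x)$, $\theta\in S^d$, scaled to norm one. By the Funk–Hecke formula there are numbers $\lambda_\ell$ such that
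$$\langle Y,g_\theta\rangle=\lambda_\ell\,Y(\theta) \tag{10}$$
for every spherical harmonic $Y$ of degree $\ell$. We consider two kinds of activation. For each, $\lambda_\ell\ne0$ for all $\ell$ of one fixed parity, which we call *active*.

- **ReLU$^k$:** $\rho(t)$ is proportional to $t_+^k$, where $k\ge0$ is an integer and $k=0$ gives the step function. The active parity is that of $k+1$, and on it $|\lambda_\ell|\asymp(1+\ell)^{-(d+2k+1)/2}$ [2, Appendix D]. The $k$th derivatives in $\theta$ are monomials in $x$ times the indicator of a hemisphere, so they are $\frac12$-Hölder in $L^2$. The dictionary is thus $(d,k+\frac12)$-smooth, and $\beta_0=(d+2k+1)/(2d)$.
- **Smooth:** $\rho\in C^\infty[-1,1]$, and we assume that an active parity exists. An example is $e^t$, a Gaussian radial unit, for which all $\lambda_\ell$ are positive by Rodrigues' formula.

**Theorem 3** *Let $f=\int_{S^d}g_\theta\,u(\theta)\,d\theta$, where $u$ is continuous and its part of active parity is not identically zero. Fix $q\ge1$ and $p>0$, and let $c_i=i^{p-1}$.*

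*(a) For ReLU$^k$, the best error of an unordered network with $qi$ units is of order $i^{-\beta_0}$. With $\beta$ as in (6),*
$$\mathcal E_n(f)\asymp\begin{cases}1,&p<2\beta,\\[2pt] n^{\,p(p-2\beta)/(p-2\beta+2\beta_0)},&p>2\beta.\end{cases} \tag{11}$$

*(b) For a smooth activation with an active parity, the best unordered error decays faster than every power of the width. With $\beta=1+(q-1)/d$, the sequence $\mathcal E_n(f)$ is bounded if $p<2\beta$ and tends to infinity if $p>2\beta$.*

*In both cases some ordered network has $\varepsilon_i=O(i^{-\beta})$, and none has $\varepsilon_i=O(i^{-\beta'})$ with $\beta'>\beta$. Constants may depend on $u,\rho,d,p,q$.*

The units in a group may be close together and carry large cancelling weights. The next lemma limits what such cancellation can hide.

**Lemma 2** *Let $\nu$ be a signed measure on at most $q$ points of $S^d$, and let $\psi$ be a smooth function of active parity. Then*
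$$\Big|\int\psi\,d\nu\Big|\le C\,\|\psi\|_{C^{q-1}}\,\Big\|\int g_\theta\,d\nu(\theta)\Big\|.$$

*Proof.* We use Kergin interpolation [10, 15]. For a $C^{q-1}$ function $\Psi$ on a Euclidean space and any $q$ points in a fixed ball, there is a polynomial of degree less than $q$ that agrees with $\Psi$ at these points. By the integral formula of [15], it is bounded on the ball by $C\|\Psi\|_{C^{q-1}}$, however close the points are.

Suppose $\psi$ is even. The map $\theta\mapsto\theta\theta^T$ embeds projective space as a compact submanifold of the matrices. Extension through a tubular neighborhood gives $\psi(\theta)=\Psi(\theta\theta^T)$ with $\|\Psi\|_{C^{q-1}}\le C\|\psi\|_{C^{q-1}}$. Interpolating $\Psi$ gives an even polynomial in $\theta$. If $\psi$ is odd, write $\psi=\sum_j\theta_j(\theta_j\psi)$ in terms of the coordinates $\theta_j$, and interpolate each even function $\theta_j\psi$.

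In either case we obtain a polynomial $P$ of active parity and degree less than $2q$. It equals $\psi$ on the support of $\nu$, and $\|P\|_{L^2}\le C\|\psi\|_{C^{q-1}}$. Divide each harmonic component of $P$ by its $\lambda_\ell$ to obtain $\phi$. Then $\|\phi\|\le C\|\psi\|_{C^{q-1}}$, and $P(\theta)=\langle\phi,g_\theta\rangle$ by (10). Hence $\int\psi\,d\nu=\langle\phi,\int g_\theta\,d\nu\rangle$, and Cauchy–Schwarz completes the proof. ∎

**Lemma 3** *Let $f$ be as in Theorem 3. There is $c>0$ with the following property. For each $m\ge1$ and $\eta>0$ there is $A=A(m,\eta)$ such that every ordered network with group size $q$ satisfies, for all $i\ge m$,*
$$c\,m^{-(q-1)/d}\le\sum_{m<j\le i}\|t_j\|+\eta\sum_{j\le m}\|t_j\|+A\,\varepsilon_i. \tag{12}$$
*For ReLU$^k$, one may take $\eta=0$ and $A=Cm^{\beta_0-(q-1)/d}$.*

*Proof.* We build a test function from bumps, as in classical lower bounds for quadrature. Choose a cap, disjoint from its antipode, on which the active part of $u$ has one sign and is bounded away from zero. Place in it $2qm$ disjoint caps of radius $h\asymp m^{-1/d}$, with $h\le1$. The first $m$ groups use at most $qm$ parameters. At least $qm$ small caps therefore contain none of these parameters or their antipodes.

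Put a rescaled smooth bump of height $h^{q-1}$ and of the appropriate sign on each such cap. Extend to the antipodal caps with active parity. The resulting function $\psi$ vanishes at all parameters of the first $m$ groups, and
$$\int\psi u\ge ch^{q-1},\qquad\|\psi\|_{C^r}\le C_r\,h^{q-1-r}\quad(r=0,1,\dots). \tag{13}$$

Write $t_j=\int g_\theta\,d\nu_j$. Suppose $P(\theta)=\langle\phi,g_\theta\rangle$ is smooth, has active parity, and satisfies $\|P-\psi\|_{C^{q-1}}\le\delta\le1$. Then
$$\int Pu=\langle\phi,f\rangle=\Big\langle\phi,\,f-\sum_{j\le i}t_j\Big\rangle+\sum_{m<j\le i}\int P\,d\nu_j+\sum_{j\le m}\int(P-\psi)\,d\nu_j.$$
Lemma 2 and (13) give
$$ch^{q-1}-\delta\|u\|_{L^1}\le\|\phi\|\,\varepsilon_i+C\sum_{m<j\le i}\|t_j\|+C\delta\sum_{j\le m}\|t_j\|. \tag{14}$$

Choose $\delta\le\min\{1,\eta\}$ so that the left side is at least $ch^{q-1}/2$. Let $P$ be the harmonic expansion of $\psi$ truncated at degree $L$. By (13) and Sobolev embedding, an $L$ depending on $m$ and $\delta$, but not on the network, gives $\|P-\psi\|_{C^{q-1}}\le\delta$. Only finitely many nonzero $\lambda_\ell$ are involved, so $\|\phi\|$ is also bounded independently of the network. This proves (12).

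For ReLU$^k$, take $P=\psi$ and $\delta=0$. With $s=d\beta_0$, the estimate on $\lambda_\ell$ gives $\|\phi\|\le C\|\psi\|_{H^s}$. Interpolating the bounds (13) between $L^2$ and an integer Sobolev order above $s$ gives $\|\psi\|_{H^s}\le Ch^{q-1-s}$. This is the stated value of $A$. ∎

*Proof of Theorem 3.* The target is a multiple of an element of $B(\mathcal D)$, so Theorem 2(a) applies. In case (b) it applies with arbitrarily large $\gamma$. This gives the upper bounds on the unordered errors, the ordered rate $O(i^{-\beta})$, and the boundedness of $\mathcal E_n$ for $p<2\beta$.

(a) Taking $i=m$ in (12) gives
$$\varepsilon_m\ge c\,m^{-\beta_0} \tag{15}$$
for every network of $m$ groups. This settles the unordered order and the case $p<2\beta$.

Let $p>2\beta$ and put $m=\lceil n^{p/(p-2\beta+2\beta_0)}\rceil\le n$. Then $n^pm^{-2\beta_0}\asymp m^{p-2\beta}$, and (11) asserts that $\mathcal E_n\asymp m^{p-2\beta}$.

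For the upper bound, stop the network of Theorem 2(a) at its best index $j\le m$ and continue with zero groups. By (7), its ISE is at most $C(m^{p-2\beta}+n^pm^{-2\beta_0})$.

If $\beta=\beta_0$, the lower bound follows by summing the squares of (15) with the coefficients $c_i$. Otherwise $\beta=1+(q-1)/d<\beta_0$, so $p>2$ and $m\le n/2$ for large $n$. For any network with ISE equal to $E$, the inequality $\|t_j\|\le\varepsilon_{j-1}+\varepsilon_j$ and Cauchy–Schwarz give
$$\sum_{m<j\le n}\|t_j\|\le2\sum_{j=m}^n\varepsilon_j\le C\sqrt E\;m^{1-p/2}. \tag{16}$$
Fix a small $c'>0$. If $\varepsilon_i\ge c'm^{-\beta_0}$ for all $m\le i\le n$, then $E\ge c\,n^pm^{-2\beta_0}$, as required. If not, then at some such $i$ the last term of (12) is at most half of the left side. Now (12) and (16) give $c\,m^{1-\beta}\le\sqrt E\,m^{1-p/2}$, and again $E\ge c\,m^{p-2\beta}$. The finitely many remaining $n$ are covered by (15).

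(b) Let $p>2\beta$, so that $p>2$. The sequence $\mathcal E_n$ is nondecreasing. If it were bounded, there would be networks of every length $n$ with ISE at most a fixed $E$. Inequality (16) holds for them for every $m\le n$, and $\sum_{j\le n}\|t_j\|\le\|f\|+C\sqrt E$.

Apply (12) with $i=n$. Choose $m$ so that the first term on the right is at most a third of the left side, uniformly in $n$. Then choose $\eta$ so that the second term is too. Finally, $\varepsilon_n^2\le En^{1-p}\to0$ while $A$ is fixed. This contradicts (12).

In both cases, a rate $O(i^{-\beta'})$ with $\beta'>\beta$ would make $\mathcal E_n$ bounded for some $p>2\beta$, which we have excluded. ∎

**Remarks**

- For ReLU$^k$, $\beta=\beta_0$ holds exactly when $d+2q\ge2k+3$. In that case, for the targets of Theorem 3, every prefix of one network is within a constant factor of the best network of its width. Otherwise the loss in (11) is polynomial for every $p>2\beta$.
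- If $d>2k+1$, $q=1$ and $2\beta_0<p<2$, then $\mathcal E_n(f)\to\infty$. The right side of (5) stays bounded, since $K(f,\tau)\le C\tau$. So Theorem 1 does not extend to $\gamma<d/2$.

## 6 An Example with a Large Cost of Ordering

Let $H=L^2([0,1]^d)$, and let the units be the normalized functions $e^{\theta\cdot x}$ with $\theta\in[0,1]^d$. Write $e_L(f)$ for the distance from $f$ to the polynomials of degree at most $L$ in each variable.

**Corollary 1** *The infimum of the error over networks with $(L+1)^d$ units is at most $e_L(f)$. Every ordered network with $q=1$ satisfies, for $n\ge2$,*
$$\frac1n\Big(\|f\|^2+\sum_{i=1}^n\mathcal J_i\Big)\ge c\;e_{\lceil C\log n\rceil}(f)^2.$$

*Proof.* The first claim uses finite differences in the parameter, as in [14]. The units with $\theta\in\{0,\delta,\dots,L\delta\}^d$ span the polynomials of degree at most $L$ in each of the variables $(e^{\delta x_j}-1)/\delta$. Let $\delta\to0$.

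For the second claim, Taylor's theorem puts every unit within $e^dd^{L+1}/(L+1)!$ of a polynomial of degree $L$. This is at most $1/n$ for $L=\lceil C\log n\rceil$. Hence $e_L(f)\le K(f,1/n)\le K(f,1/i)$ for $i\le n$. Apply (5) with $c_i=1$. ∎

If $e_L(f)\asymp L^{-r}$ with $r>0$, separately designed networks of width $n$ have squared error $O(n^{-2r/d})$. For large $n$, the average squared error of the first $n$ prefixes of any ordered network with $q=1$ is at least $c(\log n)^{-2r}$. The accurate unordered networks rely on large cancelling weights, and a prefix that ends in the middle of such a cancellation has a large error.

## 7 Conclusions

The ordering imposed by the ISE is free for linear PCA, but not for nonlinear units in general. For normalized $(d,\gamma)$-smooth dictionaries with $\gamma>d/2$, we determined its cost for each target through the penalized fits $K(f,1/i)$. For ReLU$^k$ units on the sphere, we determined the optimal ordered exponent for every group size, and hence the smallest group size that preserves the unordered rate.

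We have not obtained a formula for every target when $\gamma\le d/2$, nor treated the boundary case $p=2\beta$ of Theorem 3. Our constants depend on the dimension. Whether a practical training rule attains these orders remains open.

## Appendix: Proof of Main Theorem

Given an orthonormal system $(e_s)$ and numbers $w_s>0$, define on its closed span
$$|v|_w^2=\sum_s\frac{\langle v,e_s\rangle^2}{w_s},\qquad\kappa^2=\sum_sw_s.$$
We call $\{v:|v|_w\le1\}$ an *ellipsoid of size $\kappa$*.

We use the following theorem of Kulkarni, Reis and Rothvoss [12]. For any finite sequence $v_1,v_2,\dots$ in a Euclidean unit ball, there are random signs $\chi_j$ such that every prefix sum $Z_i=\sum_{j\le i}\chi_jv_j$ is $10$-subgaussian. We need only the consequence that $\mathbb E\,\varphi(Z_i)^2\le C\|\varphi\|^2$ for every linear functional $\varphi$, with $C$ absolute.

The next lemma converts signs into an ordering by Chobanyan's device [7]. Ellipsoids were used for rearrangements in [3], and vector balancing was used for herding and thinning in [9, 8].

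**Lemma 4** *Let $m$ be even and let $y_1,\dots,y_m$ satisfy $|y_j|_w\le b$ for an ellipsoid of size $\kappa$. There is a random permutation $\pi$ such that*
$$D_i=\sum_{j\le i}y_{\pi(j)}-\frac im\sum_{j\le m}y_j$$
*satisfies $\mathbb E\|D_i\|^2\le C\kappa^2b^2$ for all $0\le i\le m$, with $C$ absolute.*

*Proof.* Start from any random ordering and put $\Delta=\max_i(\mathbb E\|D_i\|^2)^{1/2}$. Condition on the ordering and relabel the vectors accordingly. Put $v_j=(y_{2j-1}-y_{2j})/2$, so that $|v_j|_w\le b$.

Apply the theorem of [12] in the span of the $v_j$, with the norm $|\cdot|_w$. The functional $\langle\cdot,e_s\rangle$ has norm at most $\sqrt{w_s}$ there. Summing over $s$ gives $\mathbb E\|Z_i\|^2\le C_0^2\kappa^2b^2$, with $C_0$ absolute.

The vectors $y_j^\pm=(y_{2j-1}+y_{2j})/2\pm\chi_jv_j$ are $y_{2j-1}$ and $y_{2j}$ in some order. Form the new ordering
$$y_1^+,\dots,y_{m/2}^+,\ y_{m/2}^-,\dots,y_1^-.$$
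For $0\le i\le m/2$, its deviations are
$$D_i'=\tfrac12D_{2i}+Z_i,\qquad D_{m-i}'=-\tfrac12D_{2i}+Z_i.$$
Thus $\Delta'\le\Delta/2+C_0\kappa b$. Finitely many repetitions give $\Delta\le3C_0\kappa b$. ∎

**Lemma 5** *Let $\mathcal D$ be $(d,\gamma)$-smooth. If $\gamma>d/2$, then $\mathcal D$ lies in an ellipsoid of finite size. If $\gamma<d/2$, then any $N$ units lie in an ellipsoid of size at most $CN^{1-\beta_0}$.*

*Proof.* Let $W_l$ be the span of all values of $\Pi_{2^{-j}}g$ for $j\le l$, with $W_{-1}=\{0\}$. Let $U_l$ be the orthogonal complement of $W_{l-1}$ in $W_l$. Then $\dim U_l\le C2^{ld}$. By (8), each unit lies in the closed sum of the $U_l$, and its component in $U_l$ has norm at most $C2^{-l\gamma}$.

If $\gamma>d/2$, choose $d<\eta<2\gamma$ and put $w=C_12^{-l\eta}$ on an orthonormal basis of $U_l$. Then $\kappa^2\le CC_1\sum_l2^{l(d-\eta)}<\infty$. Also $|g|_w^2\le(C/C_1)\sum_l2^{l(\eta-2\gamma)}\le1$ for large $C_1$.

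If $\gamma<d/2$, choose $L$ with $2^{Ld}\asymp N$. Replace $U_{L+1}$ by the span of the components of the $N$ units orthogonal to $W_L$, and discard the later spaces. The bounds on dimensions and components still hold. Choose $2\gamma<\eta<d$ and put $w=C_12^{L(\eta-2\gamma)}2^{-l\eta}$ on $U_l$ for $l\le L+1$. Summing the two geometric series gives $|g|_w\le1$ for these units when $C_1$ is large, and $\kappa^2\le C2^{L(d-2\gamma)}\le CN^{2(1-\beta_0)}$. ∎

*Proof of Theorem 1(a).* Assume $f\ne0$. By Lemma 5, $\mathcal D$ lies in an ellipsoid of finite size, and we absorb this size into the constants.

We first compress a network $u=\sum a_jg_j$ with $A=\sum|a_j|>0$ to a prescribed width $N$. For a large even $m\ge N$, rounding the multiplicities $m|a_j|/A$ gives $y_1,\dots,y_m\in\pm\mathcal D$ with
$$\Big\|u-\frac Am\sum_{j\le m}y_j\Big\|\le\frac AN.$$
By Lemma 4, some ordering has $\|D_N\|\le C$. Hence
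$$G=\frac AN\sum_{j\le N}y_{\pi(j)}\quad\text{satisfies}\quad\|u-G\|\le\frac{CA}{N}. \tag{17}$$
If $A=0$, take $N$ units with zero weights.

Put $K_\ell=K(f,2^{-\ell})$, which is positive. For $\ell\ge1$, choose a network attaining (2) at $\tau=2^{-\ell}$ within a factor of two, and compress it to width $2^\ell$. This gives a network $G_\ell$ with $2^\ell$ units, each with output weight of modulus at most $2K_\ell$, such that
$$\|f-G_\ell\|\le CK_\ell.$$
The same bound holds for the empty network $G_0=0$.

Stage $\ell\ge1$ consists of the terms of $G_\ell$ and the negatives of the terms of $G_{\ell-1}$. Their number is even. Their weights are at most $4K_\ell$ in modulus, because $K_{\ell-1}\le2K_\ell$. Order each stage by Lemma 4 and concatenate the stages.

At each index of stage $\ell$, the prefix is within root mean square distance $CK_\ell$ of a point of the segment $[G_{\ell-1},G_\ell]$. That segment lies within $CK_\ell$ of $f$. Every index $i$ of this stage satisfies $i\le3\cdot2^\ell$, so $K_\ell\le K(f,3/i)\le3K(f,1/i)$. This proves (4). ∎

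*Proof of Theorem 1(b).* The upper bound follows from (4) and $K(f,1)=\|f\|$.

For the lower bound, take any ordered network $t_j=a_jg_j$. The units have norm one, so $|a_j|=\|t_j\|\le\varepsilon_{j-1}+\varepsilon_j$. Using the $i$th prefix in (2) gives
$$K(f,1/i)\le\varepsilon_i+\frac{\|f\|}{i}+\frac2i\sum_{j=1}^i\varepsilon_j. \tag{18}$$
We bound the last term as in Hardy's inequality. Choose $\alpha<b<1$. By Cauchy–Schwarz,
$$\Big(\sum_{j=1}^i\varepsilon_j\Big)^2\le C\,i^{1-b}\sum_{j=1}^ij^b\mathcal J_j.$$
Since $c_i\le c_j(i/j)^\alpha$ for $i\ge j$,
$$\sum_{i=1}^n\frac{c_i}{i^2}\Big(\sum_{j=1}^i\varepsilon_j\Big)^2\le C\sum_{j=1}^nc_j\,j^{b-\alpha}\mathcal J_j\sum_{i\ge j}i^{\alpha-1-b}\le C\sum_{j=1}^nc_j\mathcal J_j.$$
Also $\sum_ic_i/i^2\le Cc_1$. Squaring (18) and summing with the coefficients $c_i$ gives
$$\sum_{i=1}^nc_iK(f,1/i)^2\le C\Big(c_1\|f\|^2+\sum_{i=1}^nc_i\mathcal J_i\Big).$$
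Taking the infimum over networks proves (5). ∎

*Proof of Theorem 2(b).* Assume $f\ne0$. For $\ell\ge0$, put $N=2^{\ell d}$ and $K_\ell=K(f,N^{-\beta_0})$. Choose a network attaining this infimum within a factor of two. Its absolute weights sum to some $A\le2K_\ell N^{\beta_0}$.

Approximate this network by (9), rescaled by $A$, and split the resulting terms into pieces of weight at most $A/N$. We obtain a network $G_\ell$ with at most $CN$ units, weights at most $2K_\ell N^{\beta_0-1}$ in modulus, and $\|f-G_\ell\|\le CK_\ell$. Put $G_{-1}=0$. We have $\|f\|\le CK_0$ because $\mathcal D$ is bounded, and $K_{\ell-1}\le CK_\ell$ for $\ell\ge1$.

Form the stages as in the proof of Theorem 1(a), adding a zero term when needed to make their lengths even. By Lemma 5, the units of stage $\ell$ lie in an ellipsoid of size $CN^{1-\beta_0}$. Lemma 4 therefore bounds the root mean square deviation from $[G_{\ell-1},G_\ell]$ by $CN^{1-\beta_0}\cdot K_\ell N^{\beta_0-1}=CK_\ell$. Every index of the stage satisfies $i\le CN$, so $K_\ell\le CK(f,i^{-\beta_0})$. ∎
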